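# Hybrid CQ projection algorithm with slowly growing memory for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang, Xue and Wang proved that a hybrid CQ algorithm with an Armijo-type line search converges for consistent convex split feasibility problems in Euclidean space. We let the algorithm carry $m_k$ additional halfspaces at iteration $k$, where $m_k\to\infty$ as slowly as desired. In Hilbert spaces it then converges strongly to a solution if $Q$ admits nearest points and is star-shaped about a point of $A(C)$. It converges strongly to the solution nearest to the initial point if the problem is consistent and $Q$ is given as the fixed point set of a continuous quasi-nonexpansive mapping. The condition $m_k\to\infty$ is sharp: otherwise, every deterministic rule for selecting and aggregating the halfspaces fails on some problem of each kind. The convergence theorem also covers continuous variational inequalities with a Minty solution. No additional halfspace is needed for a continuously differentiable quasiconvex proximity function that attains its minimum and whose gradient is bounded on bounded sets.

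**MSC:** 47J25; 47J20; 65K15; 90C26

**Keywords:** split feasibility problem; hybrid projection algorithm; Armijo-type line search; star-shaped set; limited memory; strong convergence

## 1 Introduction

Let $X,Y$ be real Hilbert spaces and $A:X\to Y$ a bounded linear operator. Given $C\subset X$ and $Q\subset Y$, the split feasibility problem (SFP) asks for an element of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$

It goes back to Censor and Elfving [1]. For closed convex sets, Byrne's CQ algorithm [2] solves it by projected steps along $-F$, where $F=A^*(I-P_Q)A$.

Dang, Xue and Wang [3] combined a line search of the type used in [4] with the hybrid projection technique of Haugazeau [5], later developed in [6, 7]. Their algorithm projects the initial point $x^0$ onto the intersection of $C$ with two halfspaces: a new cut and a summary of the past. Their Theorem 3.1 states that the iterates converge to $P_\Gamma(x^0)$ when the spaces are finite-dimensional, the sets are convex and $\Gamma\ne\emptyset$.

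More general results fall into two groups. The first keeps two halfspaces and assumes enough to identify the weak cluster points. Typical assumptions are demiclosedness [6], or monotonicity with uniform continuity on bounded sets [8]. Demiclosedness is also the usual assumption when $Q$ is a fixed point set [9].

The second group keeps all earlier cuts, as in the shrinking projection method [10]. This handles closed quasi-nonexpansive mappings [11], and nonmonotone variational inequalities and equilibrium problems with a Minty solution [12–14]. The price is that iteration $k$ involves on the order of $k$ halfspaces. Aggregation of halfspaces for convex problems is discussed by Pang [15]. For the nonconvex SFP with semialgebraic data, convergence to critical points is studied in [16].

This paper determines how much memory the generality of the second group requires. Let $m_k$ be the number of halfspaces allowed in addition to the two in [3].

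1. Any budget $m_k\to\infty$ gives strong convergence for the problems (P1)–(P3) of Section 2 (Theorem 3.1). No monotonicity, demiclosedness or uniform continuity is assumed.
2. If $m_k\not\to\infty$, no deterministic way of retaining or aggregating the cuts works for all these problems (Theorem 4.1).
3. The algorithm of [3], unchanged, converges strongly whenever its iterates are bounded, provided that $F$ is the continuous gradient of a quasiconvex function and is bounded on bounded sets (Theorem 3.2).

To our knowledge these results are new. The first reduces the memory used in [10–14] from linear growth to arbitrarily slow growth, and the second shows that it cannot be reduced further within this class of algorithms.

Section 2 describes the problems. Section 3 gives the algorithm and its convergence, Section 4 constructs the examples that prove sharpness, and Section 5 concludes.

## 2 Preliminaries

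Throughout, $C$ is nonempty, closed and convex, and $x^0\in C$. For $F:C\to X$ put

$$S=\{x\in C:\langle F(x),u-x\rangle\ge0\ \ \forall u\in C\},\qquad S_0=\{u\in C:\langle F(x),x-u\rangle\ge0\ \ \forall x\in C\}.$$

These are the solutions and the Minty solutions of the variational inequality. Write $e(x,\mu)=x-P_C(x-\mu F(x))$ for $\mu>0$, so that $x\in S$ if and only if $e(x,\mu)=0$. For $a\in X$ let

$$G(a)=\{u\in X:\langle a-x^0,u-a\rangle\ge0\}.$$

**Lemma 2.1**

(1) *If $D$ is nonempty, closed and convex, then $D\subset G(P_Dx^0)$.*

(2) *If $u\in G(a)$, then $\|a-x^0\|^2+\|u-a\|^2\le\|u-x^0\|^2$.*

(3) *For $x\in C$ and $0<\mu\le1$,*

$$\langle F(x),e(x,\mu)\rangle\ge\frac{\|e(x,\mu)\|^2}{\mu},\qquad \mu\|e(x,1)\|\le\|e(x,\mu)\|\le\|F(x)\|.$$

*Proof* Part (1) is the projection inequality, and (2) follows by expanding the square. The projection inequality tested at $x$ gives the first and last inequalities of (3). For $e=e(x,1)$ and $e'=e(x,\mu)$, testing each projection at the other gives $\langle e-e'/\mu,e-e'\rangle\le0$. Hence $(\|e\|-\|e'\|/\mu)(\|e\|-\|e'\|)\le0$, so $\|e\|\le\|e'\|/\mu$. □

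A set $Q$ is *star-shaped about* $q\in Q$ if $[q,w]\subset Q$ for all $w\in Q$. A mapping $T$ is *quasi-nonexpansive* if $\|Tw-q\|\le\|w-q\|$ for all $w$ and all $q\in\operatorname{Fix}(T)$. We consider three kinds of problems.

**(P1)** Every $w\in Y$ has a nearest point in $Q$, $Tw$ is one such point, and $F=A^*(I-T)A$. The set $Q$ is star-shaped about $Ap$ for some $p\in C$.

**(P2)** $T:Y\to Y$ is continuous and quasi-nonexpansive, $Q=\operatorname{Fix}(T)$, $F=A^*(I-T)A$, and $\Gamma\neq\emptyset$.

**(P3)** $F:C\to X$ is continuous and $S_0\ne\emptyset$.

The setting of [3] is a special case of each. In (P1), the set $Q$ is closed, $F$ may be discontinuous, and $p$ need not be known.

**Lemma 2.2** *In* (P1), *$S=\Gamma$, $p\in S_0$, $F$ is bounded on bounded sets, and*

$$\langle F(x),x-p\rangle\ge\operatorname{dist}(Ax,Q)^2,\qquad \langle F(x)-F(y),x-y\rangle\le\|A\|^2\|x-y\|^2.\tag{2.1}$$

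*In* (P2), *$S=\Gamma\subset S_0$. Thus* (P2) *is a special case of* (P3).

*Proof* In (P1), $Tw$ is also the point of the segment $[Tw,Ap]\subset Q$ nearest to $w$. Thus $\langle w-Tw,Tw-Ap\rangle\ge0$, which gives the first inequality and $p\in S_0$. Adding $\|w-Tw\|^2\le\|w-Tw'\|^2$ to the same inequality with $w,w'$ exchanged gives $\langle Tw-Tw',w-w'\rangle\ge0$. This proves the second inequality. Also $\|F(x)\|\le\|A\|^2\|x-p\|$.

In (P2), quasi-nonexpansiveness gives $\langle F(x),x-p\rangle\ge\frac12\|Ax-TAx\|^2$ for every $p\in\Gamma$, so $\Gamma\subset S_0$.

In both cases $F$ vanishes on $\Gamma$. Conversely, $x\in S$ implies $\langle F(x),x-p\rangle\le0$ and hence $Ax\in Q$. □

## 3 Algorithm and convergence analysis

**Algorithm 3.1**

*Step 0.* Fix $\gamma,\sigma\in(0,1)$, $\theta>1$, $\mu_0\in(0,1]$ and nonnegative integers $m_k$. Put $W_0=X$ and $k=0$.

*Step 1.* Let $e_k=e(x^k,\mu_k)$. Stop if $e_k=0$.

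*Step 2.* Let $\eta_k$ be the first of the numbers $\eta=\mu_k,\gamma\mu_k,\gamma^2\mu_k,\dots$ for which

$$\langle F(x^k-\eta e_k),e_k\rangle\ge\frac{\sigma}{\mu_k}\|e_k\|^2.\tag{3.1}$$

Put $y^k=x^k-\eta_ke_k\in C$ and $\mu_{k+1}=\min\{\theta\eta_k,1\}$.

*Step 3.* With $H_k^1=\{u:\langle F(y^k),u-y^k\rangle\le0\}$ and $H_k^2=G(x^k)$, put

$$D_k=C\cap H_k^1\cap H_k^2\cap W_k,\qquad x^{k+1}=P_{D_k}(x^0).$$

*Step 4.* Store at most $m_{k+1}$ closed halfspaces, each containing $D_k$. Let $W_{k+1}$ be their intersection, or $X$ if none is stored. Increase $k$ by one and return to Step 1.

A *memory rule* is a deterministic way of carrying out Step 4. It may use $C$, $A$, $x^0$, the parameters and all values of $F$ computed so far. Keeping the latest cuts, keeping the active cuts and aggregating inequalities are all memory rules, as long as they respect the budget. For $m_k\equiv0$ we recover the algorithm of [3].

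We propose the following rule. Replacing $m_k$ by $\min_{j\ge k}m_j$, we may suppose in defining it that $m_k$ is nondecreasing. Put $m_{-1}=0$.

**Checkpoint rule** For $1\le n\le m_k$ let

$$a_n^k=\begin{cases}a_n^{k-1}&\text{if }n\le m_{k-1}\text{ and }\|x^k-a_n^{k-1}\|\le2^{-n},\\ x^k&\text{otherwise,}\end{cases}\qquad W_k=\bigcap_{n=1}^{m_k}G(a_n^k).\tag{3.2}$$

**Remark 3.1** (1) Each $G(a_n^{k+1})$ equals $G(a_n^k)$ or $G(x^{k+1})$. It therefore contains $D_k$, as Step 4 requires.

(2) The rule uses no additional evaluations of $F$. With $m_k=\lfloor\log_2\log_2(k+2)\rfloor$, it stores at most five vectors during the first $10^{19}$ iterations.

(3) Moving a reference point only after sufficient progress is familiar from bundle and level methods. Here there is one reference point for each length scale.

We begin with three lemmas, valid for every memory rule. Write $\delta_k=\|x^{k+1}-x^k\|$.

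**Lemma 3.1** *If $F$ is continuous or* (P1) *holds, Step 2 is finite. Whenever $x^{k+1}$ is defined,*

$$0<\frac{\sigma\eta_k}{\mu_k}\|e_k\|^2\le\langle F(y^k),x^k-y^k\rangle\le\|F(y^k)\|\,\delta_k.\tag{3.3}$$

*Proof* By Lemma 2.1(3), the test (3.1) holds if

$$\langle F(x^k)-F(x^k-\eta e_k),e_k\rangle\le(1-\sigma)\|e_k\|^2/\mu_k.\tag{3.4}$$

For continuous $F$ this is true for small $\eta$. In (P1) it is true when $\eta\|A\|^2\le1-\sigma$, by (2.1). Finally, (3.3) follows from (3.1) and $x^{k+1}\in H_k^1$. □

**Lemma 3.2** *We have $C\cap H_0^1\cap\dots\cap H_k^1\subset D_k$. If $D_k\neq\emptyset$, then $D_k\subset H^2_{k+1}$ and*

$$\|x^k-x^0\|^2+\delta_k^2\le\|x^{k+1}-x^0\|^2.\tag{3.5}$$

*Proof* We have $D_0=C\cap H^1_0$. Lemma 2.1(1) and Step 4 give $D_k\subset H_{k+1}^2\cap W_{k+1}$, so the first claim follows by induction. Since $x^{k+1}\in G(x^k)$, Lemma 2.1(2) gives (3.5). □

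**Lemma 3.3** *Suppose that $F$ is continuous or* (P1) *holds. If the algorithm generates an infinite sequence converging strongly to $\bar x$, then $\bar x\in S$.*

*Proof* Suppose that $\bar x\notin S$. Then there is $c>0$ with $\|e(x^k,1)\|\ge c$ for large $k$. This is clear if $F$ is continuous. In (P1), let $z=P_C(x-F(x))$. The projection inequality gives $\langle F(x),z-p\rangle\le\langle x-z,z-p\rangle$, so by (2.1)

$$\operatorname{dist}(Ax,Q)^2\le\|e(x,1)\|\,\bigl(\|F(x)\|+\|z-p\|\bigr).$$

The claim follows because $\operatorname{dist}(A\bar x,Q)>0$ and the last factor is bounded along $\{x^k\}$. By Lemma 2.1(3), $\|e_k\|\ge c\mu_k$ for large $k$, and $\{e_k\}$ is bounded.

Next, there is $\eta^*>0$ such that (3.4) holds for all large $k$ and all $\eta\le\eta^*$. For (P1) this was shown in Lemma 3.1. Otherwise, continuity at $\bar x$ gives $\|F(x^k)-F(x^k-\eta e_k)\|\le(1-\sigma)c$ for large $k$ and small $\eta$, which suffices. Hence $\eta_k\ge\min\{\mu_k,\gamma\eta^*\}$ eventually. Since $\mu_{k+1}\ge\eta_k$, we obtain $\inf_k\eta_k>0$.

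The sequence $\{F(y^k)\}$ is bounded. In (P1) this follows from Lemma 2.2. For continuous $F$, the points $y^k$ lie in a compact set, namely the image of $(\{x^j\}_j\cup\{\bar x\})\times[0,1]^2$ under $(x,\mu,\eta)\mapsto x-\eta e(x,\mu)$.

Now (3.3) and $\eta_k\le\mu_k$ give $\sigma c^2\eta_k^2\le\|F(y^k)\|\delta_k\to0$, a contradiction. □

If the algorithm stops, its last iterate lies in $S$, and we regard the sequence as constant from then on. Our main result follows.

**Theorem 3.1** *Assume* (P1), (P2) *or* (P3). *Let $m_k\to\infty$ and use the checkpoint rule. Then Algorithm 3.1 is well defined, and $x^k$ converges strongly to a point $\bar x\in S$ satisfying*

$$\|\bar x-x^0\|^2+\|u-\bar x\|^2\le\|u-x^0\|^2\qquad\text{for all }u\in S_0.\tag{3.6}$$

*In* (P1), *$\bar x\in\Gamma$. In* (P2), *and in* (P1) *with convex $Q$, we have $\bar x=P_\Gamma(x^0)$.*

*Proof* Every $u\in S_0$ lies in every $H_k^1$. By Lemma 3.2, it lies in every $D_k$ and every $G(x^k)$. Hence the algorithm is well defined and

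$$\|x^k-x^0\|^2+\|u-x^k\|^2\le\|u-x^0\|^2.\tag{3.7}$$

In particular, $\|x^k-x^0\|\le d:=\operatorname{dist}(x^0,S_0)$.

Suppose that the algorithm does not stop, and fix $n$. The $n$th checkpoint exists from some iteration on. If it changes at iteration $k+1$, then $a_n^{k+1}=x^{k+1}\in G(a_n^k)$ and $\|a_n^{k+1}-a_n^k\|>2^{-n}$. Lemma 2.1(2) gives

$$\|a_n^{k+1}-x^0\|^2>\|a_n^k-x^0\|^2+4^{-n}.$$

Thus this checkpoint changes at most $4^nd^2$ times. After its last change, all iterates lie within $2^{-n}$ of one point. Since $n$ is arbitrary, $\{x^k\}$ is a Cauchy sequence. Its limit lies in $S$ by Lemma 3.3.

Passing to the limit in (3.7) proves (3.6). The remaining claims follow from (3.6) and Lemma 2.2, since (P1) with convex $Q$ is the case $T=P_Q$ of (P2). □

The next theorem concerns the algorithm of [3] without modification. The use of a ball inside a sublevel set is familiar from subgradient methods for quasiconvex functions; see [17].

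**Theorem 3.2** *Let $f$ be quasiconvex and continuously differentiable on an open convex set containing $C$, and let $F=\nabla f$ be bounded on bounded subsets of $C$. Take $m_k\equiv0$. Then Algorithm 3.1 is well defined, and either $\|x^k\|\to\infty$ or $x^k$ converges strongly to a point of $S$.*

*The second alternative holds if $f$ attains its minimum on $C$. If, in addition, every point of $S$ is a minimizer, the limit is the minimizer nearest to $x^0$.*

*Proof* Quasiconvexity gives

$$f(u)\le f(y^k)\ \Longrightarrow\ u\in H_k^1.\tag{3.8}$$

By Lemma 3.2, a point among $y^0,\dots,y^k$ with the least value of $f$ lies in $D_k$. So the algorithm is well defined. Every minimizer on $C$ lies in all the cuts and satisfies (3.7). The last two claims will therefore follow from the stated alternative.

By (3.5), we may suppose that the sequence is infinite and $\|x^k-x^0\|\uparrow R<\infty$. Then $\delta_k\to0$, and $\{y^k\}$ and $\{F(y^k)\}$ are bounded. Since $\eta_k\mu_k\le1$, (3.3) gives $\sigma\|x^k-y^k\|^2\le\|F(y^k)\|\delta_k\to0$.

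By Lemma 3.3, it remains to prove that $\{x^k\}$ is Cauchy. We may assume $\sum\delta_k=\infty$. It suffices to find, for each $R'>R$, a point $v$ such that

$$\|v-x^0\|\le R'\quad\text{and}\quad v\in H_k^2\ \text{ for all large }k,\tag{3.9}$$

because Lemma 2.1(2) then gives $\limsup_k\|x^k-v\|^2\le R'^2-R^2$.

Put $\alpha_j=\inf_{k\ge j}f(y^k)$ and $R_j=\sup_{k\ge j}\|y^k-x^0\|$. Then $\alpha_j$ is nondecreasing and $R_j\to R$. For $t>\alpha_j$, the sets $\{u\in C:f(u)\le t,\ \|u-x^0\|\le R_j\}$ are nonempty, nested and weakly compact. Hence there is $u_j\in C$ with $f(u_j)\le\alpha_j$ and $\|u_j-x^0\|\le R_j$.

Fix $j$ with $R_j<R'$. If $\alpha_j=\alpha_0$, then $u_j$ lies in every cut by (3.8), and $v=u_j$ satisfies (3.9).

Otherwise $f(u_0)<\alpha_j$, so $f\le\alpha_j$ on a ball about $u_0$. Let $v_t=(1-t)u_0+tu_j$, and fix $\bar t\in(0,1)$ with $\|v_{\bar t}-x^0\|\le R'$. By (3.8) and convexity of the sublevel set, there is $\rho>0$ such that

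$$\bar B(v_t,\rho)\subset H_k^1\qquad(0\le t\le\bar t,\ k\ge j).$$

Since $v_0=u_0$ lies in every $H_k^2$, we can define $t_k=\max\{t\in[0,\bar t]:v_t\in H_k^2\}$. For $k\ge j$ consider

$$w=\frac{\rho x^k+\delta_kv_{t_k}}{\rho+\delta_k}=\frac{\rho x^{k+1}+\delta_k\bigl(v_{t_k}+\rho(x^k-x^{k+1})/\delta_k\bigr)}{\rho+\delta_k}.$$

The first expression shows that $w\in C\cap H_k^2$, and the second that $w\in H_k^1$. Thus $w\in D_k$, and the affine function $\ell(u)=\langle x^{k+1}-x^0,u-x^{k+1}\rangle$ satisfies $\ell(w)\ge0$. On the other hand, $x^{k+1}\in H^2_k$ gives $\ell(x^k)\le-\delta_k^2$. It follows that $\ell(v_{t_k})\ge\rho\delta_k$.

The function $t\mapsto\ell(v_t)$ has Lipschitz constant at most $K=1+R\|u_j-u_0\|$. Therefore

$$t_{k+1}\ge\min\{\bar t,\ t_k+\rho\delta_k/K\}.$$

Since $\sum\delta_k=\infty$, eventually $t_k=\bar t$. So $v=v_{\bar t}$ satisfies (3.9). □

**Remark 3.2** For closed convex $Q$ and $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$, Theorem 3.2 contains Theorem 3.1 of [3]. It also permits nonlinear maps, such as $x\mapsto(Bx+b)/(\langle c,x\rangle+c_0)$ with $B$ bounded linear and the denominator bounded below by a positive constant on $C$. Indeed, preimages of convex sets under such a map are convex in the region where the denominator is positive.

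## 4 Examples showing sharpness

**Theorem 4.1** *Fix any parameters in Step 0 with $\liminf_k m_k<\infty$, and any memory rule. In each case below there is a problem with $C=X=Y$, $x^0=0$ and $A$ a multiple of the identity on which Algorithm 3.1 never stops and fails as follows.*

(a) *If $X=\mathbb R^3$, the problem is of type* (P1) *with compact $Q$, and $\{x^k\}$ does not converge.*

(b) *If $\dim X=\infty$, the problem is of type* (P2) *with $\Gamma=\{p\}$, and $\|x^k-p\|\ge2$ for all $k$.*

We first choose the values of $F$ adaptively, and afterwards show that they come from one fixed problem.

**The construction.** Choose $\lambda\ge10/\mu_0$ such that $\lambda^{-2}$ is not a product of nonnegative integer powers of $\gamma,\theta,\mu_0$. Put $A=\lambda I$.

The stepsizes will turn out to be the following numbers. Put $\eta_0=\mu_0$. For $k\ge1$ put $\mu_k=\min\{\theta\eta_{k-1},1\}$, and let $\eta_k$ be the first of $\mu_k,\gamma\mu_k,\dots$ with

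$$\omega_k:=\lambda^2\eta_k\mu_k\le1-\sigma.$$

Since $\eta_k\ge\min\{\eta_{k-1},\gamma(1-\sigma)/\lambda^2\}$, we have $\underline\omega:=\inf_{k\ge1}\omega_k>0$.

Take orthonormal vectors $b_1,b_2,b_3$, and let $p=3b_1-b_2$. Let $0<\varepsilon\le\underline\omega/(40\lambda^2)$. The further smallness conditions on $\varepsilon$ below depend only on $\lambda$. Consider the following piece of a cylinder:

$$\Sigma=\{c+sb_3:\ c\perp b_3,\ \|c\|=1,\ \|c-b_1\|<\varepsilon,\ \varepsilon\le s<2\varepsilon\}.$$

For $x=c+sb_3\in\Sigma$ let $g_x(u)=\langle x,u-x\rangle/s$. Then $G(x)=\{g_x\ge0\}$, $\langle\nabla g_x,b_3\rangle=1$, and

$$g_x(c'+s'b_3)=s'-s-\frac{\|c'-c\|^2}{2s}\qquad(c'+s'b_3\in\Sigma).\tag{4.1}$$

Since $C=X$, the test (3.1) reads $\langle F(y),F(x^k)\rangle\ge\sigma\|F(x^k)\|^2$, where $y=x^k-\eta\mu_kF(x^k)$.

*Iteration 0.* Put

$$x^1=b_1+\varepsilon b_3,\quad y^0=x^1+b_2,\quad q'=y^0/(\lambda\mu_0)^2,\quad q''=y^0+x^1/10,$$

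and let $L'=[q',p]$ and $L''=[q'',p]$. For small $\varepsilon$, $P_{L'}(0)=q'$ and $P_{L''}(y^0)=q''$. We supply the values $F(0)=-\lambda^2q'$ and $F(y^0)=\lambda^2(y^0-q'')$.

The first trial point is $y^0$. It is accepted because $\langle x^1/10,q'\rangle\ge\|q'\|^2$. The cut is $H_0^1=G(x^1)$, so the next iterate is indeed $x^1$.

*Iteration $k\ge1$.* Suppose that $x^j=c_j+s_jb_3\in\Sigma$ have been produced for $1\le j\le k$. The rule has then determined $W_k$. Call $x^{k+1}\in\Sigma$ *admissible* if

$$x^{k+1}\in G(x^k)\cap W_k,\qquad 0<\Delta_k:=s_{k+1}-s_k\le\Delta_{k-1},$$

where $\Delta_0=\varepsilon$. For an admissible point put

$$n_k=\frac{x^{k+1}}{\|x^{k+1}\|},\quad d_k=\frac{\langle n_k,x^{k+1}-x^k\rangle}{\omega_k},\quad q_k=x^k+d_kn_k,\quad L_k=[q_k,p].$$

During iteration $k$ we supply the values of $\lambda^2(I-P_{L_k})$.

**Lemma 4.1** *With these values, the algorithm produces the chosen point $x^{k+1}$. All points evaluated during iteration $k$ lie within $\Delta_k/10$ of both $x^k$ and $q_k$, and none lies on $L_k$.*

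*Proof* By (4.1) and $x^{k+1}\in G(x^k)$,

$$0<\langle x^{k+1},x^{k+1}-x^k\rangle=\tfrac12\|c_{k+1}-c_k\|^2+s_{k+1}\Delta_k\le4\varepsilon\Delta_k.$$

Thus $0<\lambda^2d_k\le\Delta_k/10$. As $\varepsilon\to0$, we have $n_k\to b_1$ and $p-q_k\to2b_1-b_2$, uniformly in all choices. For small $\varepsilon$, these two vectors therefore form an acute angle and are not parallel. In particular, $F(x^k)=-\lambda^2d_kn_k$.

The trial points are $y=x^k+\omega d_kn_k$ with $\omega=\lambda^2\eta\mu_k\le\lambda^2$, and $\omega\ne1$ by the choice of $\lambda$. This proves the claims about their location.

If $\omega<1$, then $F(y)=(1-\omega)F(x^k)$. If $\omega>1$, the inequality $\langle y-P_{L_k}y,y-q_k\rangle\ge0$ gives $\langle F(y),F(x^k)\rangle\le0$. So the test holds exactly when $\omega\le1-\sigma$, and the accepted value is $\omega_k$. Consequently

$$H_k^1=\{u:\langle n_k,u-x^k\rangle\ge\omega_kd_k\}=G(x^{k+1}).$$

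The point of least norm in this halfspace is $x^{k+1}$, and it lies in $D_k$ by admissibility. □

A *play* is a sequence $x^1,x^2,\dots$, finite or infinite, built from admissible choices.

**Lemma 4.2** *There is an infinite play that does not converge. If $\dim X=\infty$, it can be chosen to have no strong cluster point.*

*Proof* By the affine Farkas lemma and induction, each halfspace stored in $W_{k+1}$ has the form $\{g\ge0\}$ with $\langle\nabla g,b_3\rangle=1$, where

$$g=\text{(a convex combination of }g_{x^k},\,g_{x^{k+1}}\text{ and the functions stored in }W_k)+\text{(a constant}\ge0).\tag{4.2}$$

For $k=0$, only $g_{x^1}$ occurs. All functions stored in $W_k$ are nonnegative at $x^k$. Hence every sufficiently small move in the direction $b_3$ is admissible.

The *tilt* of a function $g$ stored at time $k$ is $\|\nabla g-\nabla g_{x^k}\|$. Let $m=\liminf m_k$, and call a time $k$ *narrow* if $m_k\le m$. An *$r$-extension* of a finite play is a finite play extending it that ends at a narrow time and whose added points are at distance less than $r$ from the original endpoint. Small moves along $b_3$ show that $r$-extensions always exist.

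Call an integer $J\ge0$ *stable* if there are a finite play and $r,\beta>0$ such that every $r$-extension of it ends with at least $J$ stored functions of tilt at least $\beta$. Zero is stable, and no integer above $m$ is. Fix the largest stable $J$, with corresponding play $x^1,\dots,x^N$ and numbers $r,\beta$.

*First, we make the strongly tilted constraints inactive.* Move to an admissible point $x^{N+1}=x^N+\Delta b_3$ with $\Delta<r/2$. At this point, $g_{x^N}$ and all functions stored in $W_N$ are at least $\Delta$.

Let $\Lambda=\sup_{x\in\Sigma}\|\nabla g_x\|$. Let $U$ consist of the points of the cylinder at distance less than $\rho$ from $x^{N+1}$. Choose $\rho<r/2$ so small that

$$U\subset\Sigma,\qquad\operatorname{diam}\{\nabla g_x:x\in U\}\le\beta/2,\qquad 2\Lambda\rho<\frac{\beta\Delta}{4\Lambda}.$$

Suppose that the play continues in $U$. By (4.2), each function stored later has the form

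$$g=\alpha g'+(1-\alpha)g''+\text{(a constant}\ge0),\qquad 0\le\alpha\le1.$$

Here $g'$ is a convex combination of $g_{x^N}$ and the functions stored in $W_N$, and $g''$ is a convex combination of functions $g_x$ with $x\in U$.

On $U$ we have $g'\ge\Delta-\Lambda\rho$ and $g''\ge-2\Lambda\rho$, so $g\ge\alpha\Delta-2\Lambda\rho$. The tilt of $g$ is at most $2\Lambda\alpha+\beta/2$. If that tilt is at least $\beta$, then $\alpha\ge\beta/(4\Lambda)$, and therefore $g>0$ on $U$.

*Next, we make all other tilts small.* Take any finite play that has continued in $U$. Let $0<\beta'\le\beta$, and let $r'>0$ be so small that its $r'$-extensions remain in $U$. Since $J+1$ is not stable, some $r'$-extension ends with at most $J$ functions of tilt at least $\beta'$. It is also an $r$-extension of $x^1,\dots,x^N$, so at least $J$ functions have tilt at least $\beta$. At its end, therefore,

$$\text{each stored function is positive on }U\text{ or has tilt less than }\beta'.\tag{4.3}$$

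*We can now move sideways while gaining little height.* Let $0<\kappa\le1$, and suppose that (4.3) holds at $x=c+sb_3$ with $\beta'\le\kappa/4$. Let $\hat c(t)$ be a unit-speed arc of length at most $\varepsilon\kappa$ on the unit sphere of $b_3^\perp$, starting at $c$. Suppose that the lifted arc $x(t)=\hat c(t)+(s+\kappa t)b_3$ lies in $U$. By (4.1),

$$g_{x(t)}(x(t'))\ge\kappa(t'-t)-\frac{(t'-t)^2}{2\varepsilon}\ge\frac\kappa2(t'-t)\qquad(t\le t').\tag{4.4}$$

Since $\|x(t)-x\|\le2t$, a stored function of tilt less than $\kappa/4$ satisfies

$$g(x(t))\ge g(x)+g_x(x(t))-\frac\kappa4\|x(t)-x\|\ge0.$$

Thus all currently stored halfspaces contain the lifted arc. By (4.4), each $G(x(t))$ contains the part of the arc after $x(t)$. By Step 4 and induction, every halfspace stored along the way contains the remaining part as well. So the lifted arc can be traversed in finitely many admissible steps of equal, sufficiently small height.

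*Finally, we follow a divergent curve.* Choose a 1-Lipschitz curve $c(t)$, $t\ge0$, on the unit sphere of $b_3^\perp$ that starts at $c_{N+1}$, stays within $\rho/4$ of it, and has no limit. In $\mathbb R^3$, go back and forth along a short arc.

In infinite dimensions, take orthonormal vectors $h_i$ orthogonal to $c_{N+1}$ and $b_3$, and a small $\varphi>0$. After an initial arc, follow successively the curves

$$c_{N+1}\cos\varphi+(h_i\cos t+h_{i+1}\sin t)\sin\varphi,\qquad 0\le t\le\pi/2,\quad i=1,2,\dots$$

The resulting curve has no strong cluster point, since it converges weakly to a vector of norm less than one.

Choose numbers $0<\tau_i\le\min\{\rho/16,\varepsilon/3\}$ with

$$\sum\tau_i=\infty,\qquad(1+9/\varepsilon)\sum\tau_i^2\le\rho/4,$$

and put $t_i=\sum_{j<i}\tau_j$. Round $i$ starts at a point whose component in $b_3^\perp$ is $c(t_i)$. Set $\kappa=3\tau_i/\varepsilon$ and obtain (4.3) with $r'\le\tau_i^2$ and $\beta'=\min\{\beta,\kappa/4\}$. Then traverse the lift of the shortest great-circle arc to $c(t_{i+1})$. This arc has length at most $3\tau_i=\varepsilon\kappa$.

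During round $i$, the height increases by at most $(1+9/\varepsilon)\tau_i^2$, and the component in $b_3^\perp$ stays within $4\tau_i$ of $c(t_i)$. All points therefore stay within $3\rho/4$ of $x^{N+1}$, so the construction remains in $U$. Since $t_i\to\infty$ and $\tau_i\to0$, the play has the required properties. □

*Proof of Theorem 4.1* Take the play from Lemma 4.2. The rule is deterministic, so it suffices to find a problem whose operator $F$ takes all the supplied values. Since the increments $\Delta_k$ are nonincreasing,

$$\|x^j-x^k\|\ge\max\{\Delta_j,\Delta_k\}\qquad(j\ne k,\ j,k\ge1).\tag{4.5}$$

(a) Let $Z$ be the closure of $L'\cup L''\cup\bigcup_kL_k$, and put $Q=\lambda Z$. This set is compact and star-shaped about $Ap$, and $F=\lambda^2(I-P_Z)$ wherever the nearest point in $Z$ is unique. We check that each evaluated point is strictly closer to its assigned segment than to the closure of the union of the others.

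For small $\varepsilon$, all segments other than $L'$ have first coordinate at least $1/2$, whereas $\|q'\|<1/50$. All segments other than $L''$ have second coordinate at most $1/2$, whereas $y^0$ has second coordinate $1$ and $\|y^0-q''\|<1/5$. This settles iteration 0.

For $x=c+sb_3$ and $x'=c'+s'b_3$ in $\Sigma$,

$$|\langle x-x',b_1\rangle|=\Bigl|\Bigl\langle c-c',\,b_1-\frac{c+c'}2\Bigr\rangle\Bigr|\le\varepsilon\|x-x'\|.$$

As $\varepsilon\to0$, the direction of $p-x'$ tends to $(2b_1-b_2)/\sqrt5$. So for small $\varepsilon$ the sine of its angle with $x-x'$ is at least $1/2$, and

$$\operatorname{dist}(x,[x',p])\ge\tfrac12\|x-x'\|.$$

Let $y$ be evaluated at iteration $k\ge1$. For $j\ne k$, Lemma 4.1 and (4.5) give

$$\operatorname{dist}(y,L_j)\ge\tfrac12\|x^k-x^j\|-\frac{\Delta_j+\Delta_k}{10}\ge\frac{3\Delta_k}{10},\qquad\operatorname{dist}(y,L_k)\le\frac{\Delta_k}{10}.$$

At $\varepsilon=0$, neither $L'$ nor $L''$ contains $b_1$. Their distances from $y$ therefore stay bounded away from zero as $\varepsilon\to0$, while $\Delta_k\le\varepsilon$. Hence $P_Zy=P_{L_k}y$, which proves (a).

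(b) Consider the closed balls $\bar B(x^k,\Delta_k/5)$, $k\ge1$, together with $\bar B(0,1/5)$ and $\bar B(y^0,1/5)$. They are pairwise disjoint, by (4.5) and the smallness of $\varepsilon$. The family is locally finite, because $\{x^k\}$ has no cluster point and $\Delta_k\to0$.

Each ball has an assigned segment $L$, namely $L_k$, $L'$ or $L''$, and finitely many evaluated points in its interior. Choose a continuous function $\psi_L:X\to[0,1]$ that vanishes outside this ball and equals $1$ exactly at those points. Define

$$T_0x=p+\sum_L\psi_L(x)(P_Lx-p).$$

This mapping is continuous. Since $p$ lies on every segment, $T_0p=p$ and $\|T_0x-p\|\le\|x-p\|$. A fixed point $x\ne p$ would satisfy $\psi_L(x)=1$ and $x\in L$ for some $L$. No evaluated point lies on its segment, so $\operatorname{Fix}(T_0)=\{p\}$.

Now $Tw=\lambda T_0(w/\lambda)$ defines a problem of type (P2) with $\Gamma=\{p\}$, and $F=\lambda^2(I-T_0)$ takes the supplied values. Finally, $\|p\|>2$ and $\|p-b_1\|=\sqrt5$, so $\|x^k-p\|\ge2$ for all $k$ when $\varepsilon$ is small. □

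## 5 Some concluding remarks

By Theorems 3.1 and 4.1, a memory rule that makes the hybrid CQ algorithm converge strongly to a solution on all problems of type (P1) exists if and only if $m_k\to\infty$. The same holds for (P2) and for (P3). Under the hypotheses of Theorem 3.2, the two halfspaces of [3] already suffice.

These results weaken the hypotheses of the convergence theorem and give no rate of convergence. For nonconvex $Q$, the limit solves the SFP and satisfies (3.6), but we do not claim that it is the nearest solution. The lower bound concerns deterministic rules and the cuts of Steps 1–3. We do not know whether a randomized rule with bounded memory can succeed almost surely.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
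3. Dang, Y, Xue, Z, Wang, B: Hybrid CQ projection algorithm with line-search process for the split feasibility problem. J. Inequal. Appl. (2016)
4. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765-776 (1999)
5. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
6. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
7. Nakajo, K, Takahashi, W: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372-379 (2003)
8. Bello Cruz, JY, Iusem, AN: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. Numer. Funct. Anal. Optim. **30**, 23-36 (2009)
9. Moudafi, A: A note on the split common fixed-point problem for quasi-nonexpansive operators. Nonlinear Anal. **74**, 4083-4087 (2011)
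10. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
11. Su, Y, Wang, D, Shang, M: Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings. Fixed Point Theory Appl. **2008**, Article ID 284613 (2008)
12. Ye, M, He, Y: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141-150 (2015)
13. Strodiot, JJ, Vuong, PT, Nguyen, TTV: A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. J. Glob. Optim. **64**, 159-178 (2016)
14. Burachik, RS, Díaz Millán, R: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149-166 (2020)
15. Pang, CHJ: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
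16. Gibali, A, Sabach, S, Voldman, S: Non-convex split feasibility problems: models, algorithms and theory. Open J. Math. Optim. **1** (2020)
17. Kiwiel, KC: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1-25 (2001)
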